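# The Feasible Sets on Which a Two-Step Inertial Tseng Method Converges Without the Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Luo and Adamu proved weak convergence of a two-step inertial Tseng method, whose step size is the smaller of a self-adaptive step and an Armijo step, for quasimonotone operators with no zero on the feasible set. Their proof requires the operator to be Lipschitz and its norm to be weakly sequentially lower semicontinuous. We determine the feasible sets on which these hypotheses can be removed. If every exposed face of dimension at least two consists of points of weak-to-norm continuity of the set, then both can be removed, and continuity of the operator suffices. On every other closed convex set, neither can be removed, even if the other is kept.

**Keywords.** Variational inequality, quasimonotone operator, two-step inertia, step-size rule, exposed face, weak convergence.

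## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, $P_C$ is the metric projection, and $A:H\to H$ is continuous. We study the variational inequality
$$\text{find } x^*\in C \text{ such that } \langle Ax^*,x-x^*\rangle\ge0\quad\text{for all }x\in C, \tag{1.1}$$
and write $S$ for its solution set.

Korpelevich's extragradient method [4] solves monotone Lipschitz problems with two projections per iteration. Tseng [10] needed only one:
$$y_k=P_C(x_k-\lambda_kAx_k),\qquad x_{k+1}=y_k-\lambda_k(Ay_k-Ax_k). \tag{1.2}$$
Liu and Yang [5] analysed (1.2) with self-adaptive steps for quasimonotone Lipschitz operators. Mewomo et al. [6] used two-step inertia and an Armijo search for uniformly continuous operators. Wang, Liu and Yang [12] treated self-adaptive steps for non-Lipschitz quasimonotone operators in finite dimensions, and in infinite dimensions under additional conditions.

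Peng, Luo and Adamu [8] combined two-step inertia with the minimum of the self-adaptive and Armijo steps. Their theorem concerns quasimonotone operators with no zero on $C$, and it uses two regularity conditions:

- **(L)** $A$ is Lipschitz continuous on $H$.
- **(W)** If $p_k\in C$ and $p_k\rightharpoonup p$, then $\|Ap\|\le\liminf_k\|Ap_k\|$.

**Remark 1.1.** The abstract of [8] announces convergence without (L), but the theorem assumes it. Condition (L) keeps the nonincreasing steps away from zero. Condition (W) is then used to identify the weak cluster points.

When $A$ has no zero on $C$, the vector $Ax^*$ at a solution exposes a face of $C$. The shape of $C$ might therefore do the work of (L) and (W). Strong convexity of $C$, for instance, is known to improve gradient methods [11]. We ask: *on exactly which sets $C$ does the method converge without (L), or without (W)?* The answer is the following condition, whose terms are defined in Section 2.

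- **(F)** Every exposed face of $C$ of dimension at least two consists of points of continuity of $C$.

The contributions are as follows.

- Under (F), the method converges weakly for every continuous quasimonotone operator that has a solution and no zero on $C$ (Theorem 4.1). No uniform continuity, weak continuity or growth condition is needed. Faces that are points, segments, rays or lines require no compactness at all.
- On every set violating (F), we construct one operator satisfying (L) and another satisfying (W) for which the iterates do not converge weakly. Both constructions work for every admissible choice of parameters. Hence (F) is necessary and sufficient for removing either hypothesis, and also for removing both (Theorem 4.2).

We know of no earlier characterization of this kind. The counterexamples use a slow passage through an orthonormal sequence, an idea from Genel and Lindenstrauss [1] and Hundal [2], whose iterates converge weakly but not strongly. They also use the classical comparison between a monotone flow and a scheme with square-summable steps; see [9].

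## 2. Preliminaries

**Definition 2.1.**

(i) $A$ is *quasimonotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$.

(ii) An *exposed face* of $C$ is a nonempty set $\operatorname{argmin}_{x\in C}\langle f,x\rangle$ with $f\ne0$. It may equal $C$. Its dimension is that of its affine hull.

(iii) A point $p\in C$ is a *point of continuity* of $C$ if every sequence in $C$ that converges weakly to $p$ converges to $p$ in norm.

Write $y(w,t)=P_C(w-tAw)$ for $t>0$. Recall that $y(w,t)=w$ if and only if $w\in S$.

**Lemma 2.2.** *Let $w_j\to p$, let $(t_j)$ be positive and bounded, and put $y_j=y(w_j,t_j)$. Then $p\in S$ in each of the following cases:*

*(i) $(w_j-y_j)/t_j\to0$;*

*(ii) $t_j\to0$ and $\mu\|w_j-y_j\|\le t_j\|Aw_j-Ay_j\|$ for a fixed $\mu>0$.*

*Proof.* In case (i), $y_j\to p\in C$, and we pass to the limit in the projection inequality
$$\langle Aw_j-(w_j-y_j)/t_j,\;x-y_j\rangle\ge0\qquad(x\in C).$$
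In case (ii), $y_j\to P_Cp$, so the assumed inequality gives $p=P_Cp$. Thus $Aw_j-Ay_j\to0$, and (i) applies. ∎

The next lemma is an operator form of a ball argument familiar from quasiconvex minimization [3]. Its second part is standard.

**Lemma 2.3.** *Let $A$ be quasimonotone.*

*(i) Given $q\in H$, $\eta>0$ and a bounded set $Y$, there is $\rho>0$ such that*
$$y\in Y,\quad\langle Aq,y-q\rangle\ge\eta\quad\Longrightarrow\quad\langle Ay,y-q\rangle\ge\rho\|Ay\|.$$

*(ii) If $q\in S$ and $Aq\ne0$, then $\langle Ay,y-q\rangle\ge0$ for all $y\in C$.*

*Proof.* (i) By continuity at $q$, there is $\rho>0$ such that $\langle Aq',y-q'\rangle>0$ for all these $y$ whenever $\|q'-q\|\le\rho$. Hence $\langle Ay,y-q'\rangle\ge0$. Minimize over $q'$.

(ii) For $t>0$ the point $y_t=y+tAq$ satisfies $\langle Aq,y_t-q\rangle>0$. Hence $\langle Ay_t,y_t-q\rangle\ge0$. Let $t\to0$. ∎

**Lemma 2.4** (Opial [7]). *Let $S\neq\emptyset$. If $\lim_k\|x_k-q\|$ exists for every $q\in S$, and every weak cluster point of $(x_k)$ lies in $S$, then $(x_k)$ converges weakly to a point of $S$.*

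## 3. The algorithm

**Assumption 1.** $A$ is continuous and quasimonotone on $H$, it has no zero on $C$, and $S\ne\emptyset$.

**Assumption 2.** $\mu\in(0,1)$, $\beta\le0\le\alpha$, and $\omega:=\alpha+|\beta|$ satisfies
$$(3-\mu)\omega+2\mu\omega^2<1-\mu.$$

Assumption 2(c) of [8] can be written as $(3-\mu)\omega+2\mu(\alpha^2+\beta^2)+4\alpha|\beta|<1-\mu$. So all parameters allowed there are allowed here. Note that $\omega<1/3$.

Call $t>0$ *accepted at $w$* if $t\|Aw-Ay(w,t)\|\le\mu\|w-y(w,t)\|$.

---

**Algorithm 1** ([8, Algorithm 3]).

**Initialization.** Choose $\gamma,\lambda_0>0$, $l\in(0,1)$ and $x_{-1},x_0,x_1\in H$. Set $k=1$.

**Step 1.** Put $w_k=x_k+\alpha(x_k-x_{k-1})+\beta(x_{k-1}-x_{k-2})$. Let $\gamma l^{m_k}$ be the first of $\gamma,\gamma l,\gamma l^2,\dots$ accepted at $w_k$. Take $\lambda_k>0$ and $y_k=y(w_k,\lambda_k)$ with
$$\lambda_k=\min\Big\{\lambda_{k-1},\ \frac{\mu\|w_k-y_k\|}{\|Aw_k-Ay_k\|},\ \gamma l^{m_k}\Big\}, \tag{3.1}$$
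omitting the quotient if its denominator is zero. If $y_k=w_k$, stop.

**Step 2.** Put $x_{k+1}=y_k-\lambda_k(Ay_k-Aw_k)$, increase $k$ by one, and return to Step 1.

---

Equation (3.1) is implicit, because $y_k$ depends on $\lambda_k$. A *run* is a sequence generated with any choice of solutions of (3.1). A run that stops has found a point of $S$, and we count it as convergent.

## 4. Convergence analysis

Assumptions 1 and 2 are in force. The letter $K$ denotes positive constants that depend only on $\alpha,\beta,\mu$ and may change from line to line.

**Lemma 4.1.** *Step 1 is well defined, and every run has the following properties.*

*(R1) $\lambda_k\le\gamma$, and $\lambda_k$ is accepted at $w_k$.*

*(R2) If $\lambda_k<\min\{\lambda_{k-1},\gamma\}$, then $\mu\|w_k-y(w_k,t)\|\le t\|Aw_k-Ay(w_k,t)\|$ for some $t\in[\lambda_k,\lambda_k/l]$.*

*(R3) $\lambda_k\le\lambda_{k-1}$.*

*Proof.* If $w_k\in S$, take $\lambda_k=\min\{\lambda_{k-1},\gamma\}$. Otherwise Lemma 2.2(ii) shows that the continuous function
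$$t\mapsto\mu\|w_k-y(w_k,t)\|-t\|Aw_k-Ay(w_k,t)\|$$
is positive for small $t>0$. Thus $m_k$ is finite. If $\min\{\lambda_{k-1},\gamma l^{m_k}\}$ is accepted, it solves (3.1). If not, the function has a smaller positive zero, which solves (3.1).

Properties (R1) and (R3) follow from (3.1). For (R2), take $t=\lambda_k$ if the quotient attains the minimum, and $t=\lambda_k/l$ otherwise. ∎

We use the notation
$$d_k=x_k-x_{k-1},\qquad v_k=w_k-x_{k+1},\qquad \nu_k=w_k-\lambda_kAw_k-y_k,$$
$$\kappa=1-\alpha-\beta\in(\tfrac23,\tfrac43),\qquad z_k=\frac{x_k-\alpha x_{k-1}-\beta x_{k-2}}{\kappa}=x_k+\frac{(\alpha+\beta)d_k+\beta d_{k-1}}{\kappa}.$$
Then
$$\kappa(z_k-z_{k+1})=v_k=\lambda_kAy_k+\nu_k. \tag{4.1}$$
The vector $\nu_k$ is an outward normal to $C$ at $y_k$. Hence, for $q\in C$,
$$E_k(q):=\langle v_k,y_k-q\rangle\ge\lambda_k\langle Ay_k,y_k-q\rangle. \tag{4.2}$$
Put $r_k=\|w_k-y_k\|$. By (R1), $\|x_{k+1}-y_k\|\le\mu r_k$, so $(1-\mu)r_k\le\|v_k\|\le(1+\mu)r_k$. Expanding squares about $y_k$ gives Tseng's inequality
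$$\|x_{k+1}-q\|^2\le\|w_k-q\|^2-(1-\mu^2)r_k^2-2E_k(q). \tag{4.3}$$

Finally, set
$$a_k=\lambda_k\|Aw_k\|,\qquad b_k=\lambda_k\|Ay_k\|,\qquad\sigma_k=\min\{a_k,b_k\},$$
$$g_k=\operatorname{dist}(w_k,C),\qquad X_k=\max\Big\{g_k,\frac{\|d_k\|}2,\frac{\|d_{k-1}\|}{3-\mu}\Big\}.$$
The points $x_k,w_k,z_k$ lie within $KX_k$ of one another. The next lemma, which is used in both directions of the characterization, shows that $\sigma_k$ controls the motion of the iterates.

**Lemma 4.2.** *There is $\theta\in(0,1)$, depending only on $\alpha,\beta,\mu$, such that*
$$X_{k+1}\le\theta X_k+K\sigma_k, \tag{4.4}$$
$$r_k+a_k+b_k+\|\nu_k\|+\|v_k\|+\|w_{k+1}-w_k\|\le K(X_k+\sigma_k). \tag{4.5}$$
*Consequently, for $j<k$,*
$$\sum_{i=j}^{k-1}\|w_{i+1}-w_i\|\le K\Big(X_j+\sum_{i=j}^{k-1}\sigma_i\Big). \tag{4.6}$$

*Proof.* Let $q=P_Cw_k$. Nonexpansiveness of $P_C$ gives $\|y_k-q\|\le\min\{a_k,r_k\}$, and so $g_k\le r_k\le g_k+a_k$. Also $|a_k-b_k|\le\mu r_k$. Therefore
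$$r_k\le(g_k+\sigma_k)/(1-\mu). \tag{4.7}$$
We estimate $\|x_{k+1}-q\|$ in two ways. First, it is at most $\mu r_k+a_k\le\mu g_k+2a_k$. Second, by (4.2), (4.3) and (4.7),
$$\|x_{k+1}-q\|^2\le\mu^2g_k^2+2b_kr_k\le\mu^2g_k^2+\frac{2b_k(g_k+b_k)}{1-\mu}\le(\mu g_k+Kb_k)^2.$$
Together these give $\|x_{k+1}-q\|\le\mu g_k+K\sigma_k$.

Let $\theta_0=\mu+(3-\mu)\omega<1$. Then
$$\|d_{k+1}\|\le\|x_{k+1}-q\|+g_k+\|w_k-x_k\|\le(1+\theta_0)X_k+K\sigma_k,$$
$$g_{k+1}\le\|x_{k+1}-q\|+\alpha\|d_{k+1}\|+|\beta|\|d_k\|\le\theta_0X_k+K\sigma_k.$$
This proves (4.4) with $\theta=\max\{(1+\theta_0)/2,\ 2/(3-\mu)\}$.

Estimate (4.5) follows from (4.4), (4.7) and the bounds
$$a_k,b_k\le\sigma_k+\mu r_k,\qquad\|\nu_k\|\le r_k+a_k,\qquad\|w_{k+1}-w_k\|\le KX_{k+1}+\|v_k\|.$$
Summing (4.4) and (4.5) gives (4.6). ∎

The following is essentially [8, Lemma 4.2]. We include a proof because we need the summability statements under the present assumptions.

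**Lemma 4.3.** *Every infinite run is bounded. For each $q\in S$, the numbers $E_k(q)$ are nonnegative and summable, and $\lim_k\|x_k-q\|$ exists. Moreover, $X_k\to0$ and the distances between $x_k,w_k,y_k,z_k$ tend to zero.*

*Proof.* Nonnegativity follows from (4.2) and Lemma 2.3(ii). Put
$$D_k=\|x_k-q\|^2,\qquad\Gamma_k=D_k-\alpha D_{k-1}-\beta D_{k-2},\qquad I_k=\alpha\|d_k\|^2+|\beta|\|d_{k-1}\|^2.$$
We have
$$2\langle x_k-q,d_k\rangle=D_k-D_{k-1}+\|d_k\|^2,\qquad 2\langle x_k-q,d_{k-1}\rangle\ge D_{k-1}-D_{k-2}-\|d_k\|^2.$$
Since $\beta\le0$, it follows that
$$\|w_k-q\|^2\le D_k+\alpha(D_k-D_{k-1})+\beta(D_{k-1}-D_{k-2})+\omega\|d_k\|^2+\|w_k-x_k\|^2.$$
The Cauchy–Schwarz and Young inequalities give
$$\|w_k-x_k\|^2\le\omega I_k,\qquad\|v_k\|^2\ge(1-\omega)\|d_{k+1}\|^2-I_k+\|w_k-x_k\|^2.$$
With $\tau=(1-\mu)/(1+\mu)$ we have $(1-\mu^2)r_k^2\ge\tau\|v_k\|^2$. So (4.3) yields
$$\Gamma_{k+1}+2E_k(q)+\tau(1-\omega)\|d_{k+1}\|^2\le\Gamma_k+\omega\|d_k\|^2+\big(\tau+(1-\tau)\omega\big)I_k.$$
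By Assumption 2,
$$\tau':=\tau(1-\omega)-\omega-\big(\tau+(1-\tau)\omega\big)\omega=\frac{1-\mu-(3-\mu)\omega-2\mu\omega^2}{1+\mu}>0.$$
Summation shows that $\Gamma_{N+1}+\sum_{k\le N}\big(2E_k(q)+\tau'\|d_{k+1}\|^2\big)$ is bounded above. As $\Gamma_k\ge D_k-\alpha D_{k-1}$ and $\alpha<1$, the sequence $(D_k)$ is bounded. Hence $\sum E_k(q)$ and $\sum\|d_k\|^2$ are finite.

Now $v_k=\alpha d_k+\beta d_{k-1}-d_{k+1}$, so $\|v_k\|$, $r_k$, $X_k$ and the stated distances are square summable. Finally,
$$\kappa\big(\|z_{k+1}-q\|^2-\|z_k-q\|^2\big)=-2E_k(q)+\langle v_k,2y_k-z_k-z_{k+1}\rangle$$
is absolutely summable. Thus $\|z_k-q\|$ converges, and so does $\|x_k-q\|$. ∎

**Lemma 4.4.** *If an infinite run is relatively compact, it converges in norm to a solution. This is the case if $\sum\sigma_k<\infty$.*

*Proof.* If $\inf\lambda_k>0$, Lemma 2.2(i) shows that a norm cluster point of $(w_k)$ lies in $S$. If $\inf\lambda_k=0$, there are infinitely many indices at which $\lambda_k$ is smaller than $\gamma$ and than all earlier steps, and $\lambda_k\to0$ along them. Then (R2) and Lemma 2.2(ii) give a norm cluster point in $S$. In both cases Lemma 4.3 gives convergence to that point. The last assertion follows from (4.6). ∎

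**Theorem 4.1.** *Let $x^*\in S$, and let $F$ be the face of $C$ exposed by $Ax^*$.*

*(i) If $F$ consists of points of continuity of $C$, every run converges in norm to a solution.*

*(ii) If $\dim F\le1$, every run converges weakly to a solution.*

*Proof.* By Lemma 4.4 we may assume that the run is infinite and that $\sum b_k=\infty$. Let $\Omega$ be its set of weak cluster points.

**Step 1: $\Omega\subset F$.** Put $h_k=\langle Ax^*,y_k-x^*\rangle\ge0$, and suppose that $\limsup h_k>2\eta>0$. By (4.2) and Lemma 2.3(i), there is $\rho>0$ with $E_k(x^*)\ge\rho b_k$ whenever $h_k\ge\eta$. Therefore $\sum_{h_k\ge\eta}b_k<\infty$.

Take $j$ with $h_j>2\eta$. If $k>j$ is the first index with $h_k<\eta$, then (4.6) gives
$$\frac{\eta}{\|Ax^*\|}\le\|y_k-y_j\|\le r_j+r_k+KX_j+K\sum_{i\ge j,\ h_i\ge\eta}b_i.$$
This is impossible for large $j$. So $h_k\ge\eta$ for all large $k$, which contradicts $\sum b_k=\infty$. Thus $h_k\to0$ and $\Omega\subset F$.

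In case (i), every weakly convergent subsequence of $(y_k)$ now converges in norm, and Lemma 4.4 finishes the proof. The case $F=\{x^*\}$ is also settled.

**Step 2: if $\dim F=1$, then $\Omega\subset S$.** Write $F\subset x^*+\mathbb Ru$ with $\|u\|=1$, and put $s_k=\langle z_k-x^*,u\rangle$. By Step 1 and Lemma 4.3,
$$z_k-x^*-s_ku\rightharpoonup0,\qquad s_{k+1}-s_k\to0. \tag{4.8}$$
Hence $\Omega=x^*+[s_-,s_+]u$, where $s_-=\liminf s_k$ and $s_+=\limsup s_k$.

Suppose that $p=x^*+su\in\Omega\setminus S$. Since $S$ is closed, we may take $s\in(s_-,s_+)$ if $s_-<s_+$. As $s\ne0$, we may also assume $s>0$, replacing $u$ by $-u$ if necessary. Choose $x\in C$ with $\langle Ap,x-p\rangle<0$. For small $t>0$, the point $q=p+t(x-p)\in C$ satisfies
$$\langle Aq,p-q\rangle>0,\qquad\langle u,q-x^*\rangle>0.$$
By (4.8),
$$\langle Aq,y_k-q\rangle=\langle Aq,p-q\rangle+(s_k-s)\langle Aq,u\rangle+o(1).$$
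So Lemma 2.3(i), (4.1) and (4.2) provide $\delta,\rho>0$ such that, for all large $k$ with $|s_k-s|\le\delta$,
$$\kappa\langle z_{k+1}-z_k,q-x^*\rangle=E_k(q)-E_k(x^*)\ge\rho b_k-E_k(x^*). \tag{4.9}$$

If $s_-=s_+$, then (4.9) holds for all large $k$. Summing it contradicts $\sum b_k=\infty$.

If $s_-<s_+$, decrease $\delta$ so that $[s-\delta,s+\delta]\subset(s_-,s_+)$. There are arbitrarily late pairs $j<k$ with
$$s_{j-1}>s+\delta,\qquad |s_i-s|\le\delta\quad(j\le i<k),\qquad s_k<s-\delta.$$
Along these pairs, (4.8) gives $\langle z_k-z_j,q-x^*\rangle\to-2\delta\langle u,q-x^*\rangle<0$. But (4.9) bounds the same quantity below by $-\kappa^{-1}\sum_{i\ge j}E_i(x^*)$, which tends to zero. This contradiction proves $\Omega\subset S$.

Lemmas 4.3 and 2.4 now give weak convergence to a solution. ∎

Step 2 shows that the iterates can eventually pass a nonsolution on a line in one direction only. In a two-dimensional face they can return by going around the solution, and we now make them do so.

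From here on, $\varepsilon\in(0,1/10)$ is fixed and sufficiently small in terms of $\alpha,\beta,\mu$. The symbol $O(\varepsilon)$ denotes a quantity bounded by $K\varepsilon$, and $t_+=\max\{t,0\}$. We may translate and dilate $C$: under $x'=R(x-\bar x)$, the operator $A'x'=R\,Ax$ has the corresponding runs, with the same steps.

Given orthonormal vectors $e_1,e_2$, write
$$\Pi=\operatorname{span}\{e_1,e_2\},\qquad Jx=\langle x,e_2\rangle e_1-\langle x,e_1\rangle e_2,\qquad e(t)=\cos t\,e_1+\sin t\,e_2.$$
The operator $J$ is skew, and $\dot e=-Je$.

**Lemma 4.5.** *Suppose that (F) fails. After a translation and a dilation of $C$, there are*

- *an orthonormal family $f,e_1,e_2,u_1,u_2,\dots$,*
- *a monotone $1$-Lipschitz map $B:H\to\overline{\operatorname{span}}\{u_n\}$ with $B0=0$ and $\sup\|Bx\|\le\varepsilon$,*
- *times $T_1=0$ and $T_{n+1}\ge T_n+10$,*
- *a $2$-Lipschitz curve $c$ and an $\varepsilon$-Lipschitz curve $\zeta$, both defined on $[0,\infty)$,*

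*such that the following hold with $G=J+B$.*

*(i) $0\in C$, $\langle f,\cdot\rangle\ge0$ on $C$, and $c(t)+a\in C$ for all $t$ and all $a\in\Pi$ with $\|a\|\le1$.*

*(ii) $\int_0^\infty\big(\|\dot c+Gc\|+\langle f,c\rangle\big)\,dt\le\varepsilon^2$.*

*(iii) $\|c(t)-e(t)-\zeta(t)\|\le\varepsilon$ and $\frac34\le\|\zeta(t)\|\le1$. On $[T_n,T_{n+1}]$, the point $\zeta(t)$ is a nonnegative combination of $u_n$ and $u_{n+1}$, and $\zeta(T_n)$ is a multiple of $u_n$.*

*Proof.* Let the unit vector $f$ expose a face of dimension at least two containing a point $p$ that is not a point of continuity. For some $\rho>0$, there are $p'_m\in C$ with $p'_m\rightharpoonup p$ and $\|p'_m-p\|\ge\rho$, and the face contains a disc of radius $\rho$. Let $\bar p$ be its centre and $\Pi\perp f$ its direction plane.

The unit vectors $\tilde u_m=(p'_m-p)/\|p'_m-p\|$ tend weakly to zero. Take midpoints between the disc and the segments $[p,p+\rho\tilde u_m]$, move $(p+\bar p)/2$ to the origin, and dilate by $4/\rho$. Then $\langle f,\cdot\rangle\ge0$ on $C$, and
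$$a+t\tilde u_m\in C\qquad(a\in\Pi,\ \|a\|\le2,\ 0\le t\le2). \tag{4.10}$$

We first construct $\zeta$ and $B$ for an arbitrary orthonormal sequence $(u_n)$. Divide the quadrant from $u_n$ to $u_{n+1}$ into $10n^2$ equal angles, and list all the resulting rays in order. Starting at $p_1=u_1$, let $p_{j+1}$ be the orthogonal projection of $p_j$ onto the next ray. The norms $\|p_j\|$ are products of cosines, so
$$1\ge\|p_j\|\ge1-\sum_n\frac{10n^2}{2}\Big(\frac{\pi}{20n^2}\Big)^2=1-\frac{\pi^4}{480}>\frac34.$$
Put $q_j=(p_j-p_{j+1})/\|p_j-p_{j+1}\|$. If $p_{j+1}$ lies at angle $\varphi\in(0,\pi/2]$ in the $n$th quadrant, then $q_j=\sin\varphi\,u_n-\cos\varphi\,u_{n+1}$. Consequently
$$\langle q_j,p_{j+1}\rangle=0,\qquad\langle q_j,p_i\rangle\le0\quad(i>j). \tag{4.11}$$

Let $\vartheta=\varepsilon^2/4$. Let $\zeta$ run through the polygon $p_1p_2\cdots$ with speed $\vartheta^{j^2+j}$ on the $j$th edge, and let $T_n$ be the time at which it meets the ray through $u_n$. Then $\frac34\le\|\zeta\|\le1$ and $T_{n+1}-T_n\ge1/\varepsilon$. Define
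$$Bx=\sum_{j\ge1}\vartheta^{j^2+j}\min\big\{1,\vartheta^{-j}\langle q_j,x\rangle_+\big\}\,q_j.$$
Each term is monotone. Also $B0=0$, $\|Bx\|\le\varepsilon$, and the Lipschitz constant of $B$ is at most $\sum\vartheta^{j^2}\le1$.

On the $j$th edge, the terms of $B\zeta$ with index below $j$ vanish by (4.11). The $j$th term cancels $\dot\zeta$ except on a final portion of length at most $\vartheta^j$. The later terms contribute at most $2\vartheta^{2j+2}$ to the integral of the norm over this edge. Hence
$$\int_0^\infty\|\dot\zeta+B\zeta\|\,dt\le\sum_j\big(\vartheta^j+2\vartheta^{2j+2}\big)\le\varepsilon^2/2.$$

The times $T_n$ do not depend on the choice of $(u_n)$. Choose decreasing numbers $\eta_n\in(0,\varepsilon/2]$ with $8\sum\eta_nT_{n+1}\le\varepsilon^2/2$. Since $\tilde u_m\rightharpoonup0$, passing to a subsequence and applying Gram–Schmidt gives an orthonormal sequence $(u_n)$, orthogonal to $f$ and $\Pi$, with $\|u_n-\tilde u_n\|\le\eta_n$.

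Obtain $\tilde\zeta$ from $\zeta$ by replacing each $u_n$ with $\tilde u_n$, and put $c=e+\tilde\zeta$. Property (i) follows from (4.10) and convexity. On $[T_n,T_{n+1}]$, both $\tilde\zeta-\zeta$ and its derivative have norm at most $2\eta_n$. This gives (iii) and the Lipschitz bound on $c$. It also gives
$$\|\dot c+Gc\|+\langle f,c\rangle\le\|\dot\zeta+B\zeta\|+8\eta_n$$
on that interval, which proves (ii). ∎

Keep these objects. The operator $A_0x=f+Gx$ is monotone, and $\|A_0x\|^2=1+\|Jx\|^2+\|Bx\|^2$. Thus $Ux=A_0x/\|A_0x\|$ is Lipschitz. Both counterexamples have the form
$$Ax=\phi(x)\,Ux,\qquad\phi:H\to(0,\infty)\ \text{continuous}. \tag{4.12}$$
Every such operator satisfies Assumption 1, since it is a pointwise positive multiple of $A_0$ and $0\in S$. Note that $\|Ax\|=\phi(x)$.

Fix decreasing positive numbers $\delta_n$ with $\sum_n\delta_n(3T_{n+1}+1)\le\varepsilon^2$. Consider any run starting at $x_{-1}=x_0=x_1=c(0)$, and attach times to it by
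$$t_1=0,\qquad t_{k+1}=t_k+\Delta_k,\qquad\Delta_k=\frac{b_k}{\kappa\|A_0y_k\|}.$$
Put $c_k=c(t_k)$, and define $n(k)$ by $T_{n(k)}\le t_k<T_{n(k)+1}$. The run follows the curve as long as
$$\sigma_k\le\delta_{n(k)}. \tag{4.13}$$

**Lemma 4.6.** *If (4.13) holds for all $k<N$, then*
$$X_k+\|w_k-c_k\|\le K\varepsilon\quad(k\le N),\qquad\Delta_k+\|y_k-c_k\|\le K\varepsilon\quad(k<N), \tag{4.14}$$
*and the run does not stop at any $k\le N$. If (4.13) holds for all $k$, the run does not converge weakly.*

*Proof.* We prove (4.14) by induction. The case $N=1$ holds because $X_1=0$ and $w_1=z_1=c_1$.

Suppose that (4.14) holds for $N$ and that (4.13) holds for $k\le N$. Since $\sigma_k\le\varepsilon$, the first estimate in (4.14) and (4.5) give the second for all $k\le N$. In particular $\|y_k-c_k\|\le1/10$. This is the only consequence of the induction hypothesis used below, so the constants do not grow with $N$.

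For $k\le N$ we have $\|A_0y_k\|\le2$, and thus $\sigma_k\le b_k\le3\Delta_k$. Among the indices $k\le N$ with $n(k)=n$, the numbers $\Delta_k$ other than the last sum to at most $T_{n+1}$. Therefore
$$\sum_{k\le N}\sigma_k^2\le\sum_n\delta_n(3T_{n+1}+\delta_n)\le\varepsilon^2,\qquad\sum_{k\le N+1}X_k^2\le K\varepsilon^2, \tag{4.15}$$
where the second bound follows from (4.4) and $X_1=0$.

By (4.1) and the Lipschitz bounds on $G$ and $c$,
$$z_{k+1}-z_k=-\Delta_k(f+Gy_k)-\nu_k/\kappa,\qquad c_{k+1}-c_k=-\Delta_kGc_k+R_k,$$
where $\|R_k\|\le\int_{t_k}^{t_{k+1}}\|\dot c+Gc\|\,dt+2\Delta_k^2$. Let $V_k=(z_{k+1}-c_{k+1})-(z_k-c_k)$. Using monotonicity of $G$, together with $\langle\nu_k,y_k-c_k\rangle\ge0$ and $\langle f,y_k\rangle\ge0$, we obtain
$$\langle y_k-c_k,V_k\rangle\le\Delta_k\langle f,c_k\rangle+\|R_k\|\le\int_{t_k}^{t_{k+1}}\big(\|\dot c+Gc\|+\langle f,c\rangle\big)dt+3\Delta_k^2.$$
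Each of $\|V_k\|$, $\|z_k-y_k\|$ and $\Delta_k$ is at most $K(X_k+\sigma_k)$. Hence
$$\|z_{k+1}-c_{k+1}\|^2\le\|z_k-c_k\|^2+2\int_{t_k}^{t_{k+1}}\big(\|\dot c+Gc\|+\langle f,c\rangle\big)dt+K(X_k^2+\sigma_k^2).$$
Summing and using (4.15) and Lemma 4.5(ii) gives $\|z_{N+1}-c_{N+1}\|\le K\varepsilon$. Since also $X_{N+1}\le K\varepsilon$, the induction is complete.

No point $p$ with $\|p-c(t)\|\le K\varepsilon$ is a solution. Indeed, $x=c(t)-Je(t)$ lies in $C$, and $\langle A_0p,x-p\rangle=-1+O(\varepsilon)<0$. So the run does not stop.

Finally, suppose that (4.13) always holds. If $(t_k)$ were bounded, then $\sum\sigma_k\le3\sum\Delta_k<\infty$, and Lemma 4.4 would give a solution within $K\varepsilon$ of the curve. Thus $t_k\to\infty$, with increments at most $K\varepsilon$. The sequence $\langle x_k,e_1\rangle=\cos t_k+O(\varepsilon)$ therefore has no limit. ∎

It remains to enforce (4.13). The first construction makes the operator small along the curve.

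**Lemma 4.7.** *If (F) fails, there is an operator satisfying Assumption 1 and (L) for which no run starting at $x_{-1}=x_0=x_1=c(0)$ converges weakly.*

*Proof.* In (4.12), take
$$\phi(x)=\inf_n\Big\{\delta_n/\gamma+\big(\tfrac14-\langle x,u_n\rangle\big)_+\Big\}.$$
For fixed $x$, the terms are positive and tend to $1/4$. Thus $0<\phi\le1/4$. As $\phi$ is $1$-Lipschitz, $A$ is Lipschitz.

Suppose that (4.13) holds for $k<N$, and let $n=n(N)$. By (4.14) and Lemma 4.5(iii),
$$\max\{\langle w_N,u_n\rangle,\langle w_N,u_{n+1}\rangle\}\ge\tfrac{3}{4\sqrt2}-K\varepsilon>\tfrac14.$$
Hence $\sigma_N\le\gamma\phi(w_N)\le\delta_n$. By induction (4.13) always holds, and Lemma 4.6 applies. ∎

Condition (W) excludes this construction. In the second one, $\|A\|$ stays between two positive constants, and the step-size rule itself enforces (4.13). The iterates meet a row of increasingly narrow bumps of $\phi$. Each bump halves an upper bound on the step size, and by (R3) the step size never recovers.

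**Lemma 4.8.** *If (F) fails, there is a bounded, locally Lipschitz operator satisfying Assumption 1 and (W), with $\inf_H\|A\|>0$, for which no run starting at $x_{-1}=x_0=x_1=c(0)$ converges weakly.*

*Proof.* **Step 1: the operator.** Put $\xi(x)=\langle x,e_1\rangle$ and
$$\chi(t)=\min\{1,(4t-1)_+\},\qquad\psi(t)=\varepsilon^{-5}\big(\varepsilon^2-|t-1+\varepsilon^2|\big)_+.$$
The function $\psi$ has support $[1-2\varepsilon^2,1]$ and height $\varepsilon^{-3}$. Choose integers $i_n\ge2$ with $2^{-i_n}\le\delta_{n+1}$, and define
$$\Psi_n(t)=\sum_{i=2}^{i_n}\psi(2^it),\qquad\phi(x)=\phi_0\Big(1+\sup_n\chi(\langle x,u_n\rangle)\Psi_n(\xi(x))\Big),\qquad\phi_0=\frac{\varepsilon^4\delta_1}{4\gamma}.$$
The bumps in $\Psi_n$ have disjoint supports, so $\phi_0\le\phi\le2\varepsilon^{-3}\phi_0$. On any ball of radius $1/8$ only finitely many terms of the supremum are nonzero, so $\phi$ is locally Lipschitz. As a supremum of weakly continuous functions, $\phi$ is weakly lower semicontinuous. Thus the operator (4.12) has the stated properties.

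The numbers $\Lambda_k=\phi_0\lambda_k$ are nonincreasing, and
$$\Lambda_k\le\varepsilon^4\delta_1/4,\qquad\sigma_k\le2\varepsilon^{-3}\Lambda_k. \tag{4.16}$$
Suppose that (4.13) holds for $k<N$. By Lemma 4.6, it suffices to prove it for $k=N$. If $n(N)=1$, it follows from (4.16). So let $n(N)=n+1$ with $n\ge1$.

**Step 2: a passage through the bumps.** Choose $t^*\in[T_n+1,T_n+8]$ with $t^*\equiv\pi/2\pmod{2\pi}$, and let $I=\{k:|t_k-t^*|\le1/2\}$. This is an interval of indices smaller than $N$. By (4.14), it is nonempty, and $\xi(w_k)$ is at least $3/8$ at its first index and negative at its last.

For $k\in I$, both $w_k$ and $y_k$ lie within $K\varepsilon$ of $e(t_k)+\zeta(T_n)$. Hence $\phi=\phi_0(1+\Psi_n\circ\xi)$ at these points, and
$$\xi(Uw_k)=\frac{\sin t_k}{\sqrt2}+O(\varepsilon)\in[\tfrac12,1].$$
Since $c_k\pm e_1\in C$, we have $|\xi(\nu_k)|\le\langle\nu_k,y_k-c_k\rangle\le K\varepsilon\|\nu_k\|$. From $w_k-y_k=a_kUw_k+\nu_k$ and (4.5), we conclude that
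$$\tfrac12a_k-K\varepsilon(X_k+a_k)\le\xi(w_k)-\xi(y_k)\le a_k+K\varepsilon(X_k+a_k). \tag{4.17}$$

**Step 3: the effect of each bump.** We claim that for $1\le i\le i_n$ there is $k_i\in I$ with
$$\Lambda_{k_i}\le\varepsilon^42^{-i-1},\qquad X_{k_i}\le K_0\varepsilon2^{-i},\qquad\xi(w_{k_i})\ge\tfrac34\,2^{-i}. \tag{4.18}$$
For $i=1$, take the first index of $I$, and use (4.14) to fix $K_0\ge1$ in terms of $\alpha,\beta,\mu$.

Assume (4.18) for $i-1$, and put $\rho=2^{-i}$. By (4.16) and (4.4), all $m\in I$ with $m\ge k_{i-1}$ satisfy
$$\Lambda_m\le\varepsilon^4\rho,\qquad\sigma_m\le2\varepsilon\rho,\qquad X_m\le K\varepsilon\rho.$$
Let $k\in I$ be the first index after $k_{i-1}$ with $\xi(w_k)<\rho$. Let $j\ge k_{i-1}$ be the last index before $k$ with $\xi(w_j)\ge3\rho/2$.

For $j<m<k$, the number $\xi(w_m)$ lies in $[\rho,3\rho/2)$, where $\Psi_n$ vanishes. So $\sigma_m\le\varepsilon^4\rho$ for these $m$. By (4.6),
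$$\rho/2\le\|w_k-w_j\|\le K\varepsilon\rho+K(k-j)\varepsilon^4\rho.$$
Thus $k-j\ge1/(K\varepsilon^4)$, and so $\theta^{k-j-2}\le K\varepsilon^4$. Iterating (4.4) from $j+1$ and using (4.5) gives
$$X_{k-1}+X_k+\|w_k-w_{k-1}\|\le K\varepsilon^4\rho,\qquad0<\rho-\xi(w_k)\le K\varepsilon^4\rho. \tag{4.19}$$
For small $\varepsilon$, this proves the last two inequalities of (4.18) with $k_i=k$ and the same $K_0$.

Suppose that the first inequality fails, so that $\Lambda_k>\varepsilon^4\rho/2$. We have
$$\Psi_n(t)=\varepsilon^{-5}(\rho-t)/\rho\qquad\text{on }[(1-\varepsilon^2)\rho,\rho].$$
By (4.19), $\xi(w_k)$ lies in this interval, and $\varepsilon^4\rho/2\le a_k\le K\varepsilon^3\rho$. In particular $X_k\le Ka_k$. So (4.17) gives
$$a_k/4\le\xi(w_k)-\xi(y_k)\le2a_k.$$
It follows that $\xi(y_k)$ lies in the same interval, and
$$b_k-a_k=\frac{\Lambda_k}{\varepsilon^5\rho}\big(\xi(w_k)-\xi(y_k)\big)\ge\frac{a_k}{8\varepsilon}.$$
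But (4.5) gives $b_k\le K(X_k+a_k)\le Ka_k$, a contradiction for small $\varepsilon$. This proves (4.18). None of the constants depends on $i$, $n$ or $N$.

Finally, (4.16) and (4.18) give
$$\sigma_N\le2\varepsilon^{-3}\Lambda_{k_{i_n}}\le2^{-i_n}\le\delta_{n+1},$$
which is (4.13) for $k=N$. ∎

**Theorem 4.2.** *Fix $\gamma,\lambda_0>0$, $l\in(0,1)$, and $\alpha,\beta,\mu$ satisfying Assumption 2. For a nonempty closed convex set $C\subset H$, the following are equivalent.*

*(a) Every exposed face of $C$ of dimension at least two consists of points of continuity of $C$.*

*(b) For every operator satisfying Assumption 1, every run of Algorithm 1 converges weakly to a solution.*

*(c) The same holds for every operator satisfying Assumption 1 and (L).*

*(d) The same holds for every bounded, locally Lipschitz operator satisfying Assumption 1 and (W).*

*Proof.* Theorem 4.1 gives (a)⇒(b), and (b) implies (c) and (d). If (a) fails, then Lemma 4.7 disproves (c) and Lemma 4.8 disproves (d). ∎

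**Example 4.9.** Condition (F) holds for boundedly compact sets and for strictly convex bodies. It fails for half-spaces in infinite dimensions, for the positive cone of $\ell^2$, and for the box $\{x:|x|\le1\text{ a.e.}\}$ in $L^2(0,1)$. On the box, Theorem 4.1 still applies whenever $Ax^*\ne0$ almost everywhere, because the exposed face is then a point.

The dimension threshold appears within a single family of sets. Let $\dim H=\infty$, let $T\ne0$ be a compact linear operator on $H$, and put
$$C=\{x:\|Tx\|\le1\}.$$
By strict convexity of the norm, the exposed faces are the sets $x+\ker T$ with $\|Tx\|=1$. No $x\in C$ is a point of continuity. Indeed, for an orthonormal sequence $(u_n)$, the points $(x+u_n)/\max\{1,\|T(x+u_n)\|\}$ lie in $C$ and converge to $x$ weakly but not in norm. Hence statements (b), (c) and (d) hold **if and only if $\dim\ker T\le1$**.

**Remark 4.10.** Only (R1)–(R3) were used. Theorem 4.2 therefore also holds for the explicit rule that backtracks from $\min\{\lambda_{k-1},\gamma\}$ by the factor $l$. Property (R3) was needed only in Lemma 4.8. So Theorem 4.1 and the equivalence of (a), (b) and (c) also hold for the plain Armijo rule of [6].

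## 5. Conclusions

For quasimonotone operators with no zero on the feasible set, the Lipschitz condition and the weak lower semicontinuity condition of [8] can be removed on exactly the same sets. These are the sets whose exposed faces of dimension at least two consist of points of continuity. On them, continuity of the operator suffices for weak convergence. On all other sets, removing either condition allows the iterates to circle a solution forever.

The operator in Lemma 4.8 is not uniformly continuous. We have not decided whether uniform continuity together with (W) suffices for Algorithm 1 on sets that violate (F).
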